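# DIMINISHING AVERAGE RETURNS TO MEMORY IN A CHANGING WORLD

Claude

*Autonomous unpublished manuscript*

JANUARY 2027

ABSTRACT: A decision maker with $n$ memory states, who may randomize, tries to match a hidden binary state that switches symmetrically and is persistent. For every finite full-support signal structure and every switching rate, we prove that her optimal log-odds of being correct, divided by $n-1$, is strictly decreasing in $n$ unless it is identically zero. This extends the Hellman–Cover bound from a static world to a changing one, in the form of a comparison between any two memory sizes. Together with free disposal, it exactly characterizes the pairs of payoffs that two memory sizes can deliver. For general payoffs in persistent two-state environments, marginal returns can follow any finite nonnegative pattern, but the $n$th memory state is never worth more than $1/n$ of the payoff range. This last bound fails with three hidden states.

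KEYWORDS: Bounded memory, Finite automata, Hidden Markov model, Diminishing returns, Comparison of experiments.

JEL CLASSIFICATION: C61, D81, D83.

## 1. INTRODUCTION

This paper asks how a decision maker's performance grows with the size of her memory when the state of the world keeps changing. She observes noisy signals of a hidden Markov chain, and must summarize everything she has seen in one of $n$ memory states.

Consider a lender who keeps a single grade for each borrower and revises it as payments arrive. The borrower's condition changes from time to time, and a finer grading scale is more costly to run. If the lender knows how well the best four-grade system performs, what can she infer about ten grades? If a second grade is not worth its cost, might a package of twenty be?

In a static world these questions are settled. Let $R_n$ be the highest long-run log-odds of matching the state with $n$ memory states. With two equally likely states, Hellman and Cover (1970) showed that $R_n=(n-1)R_2$, so returns to memory are constant in these units. Monte and Said (2013) discovered that a changing world is less orderly. Among symmetric and monotone memory systems, a third state can be worthless while a fourth is valuable. We know of no formula for $R_n$ in a general changing world, and their example leaves open whether returns to memory obey any law at all.[1]

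Our main result (Theorem 1) is that they do. If the two states of the world are persistent and equally likely in the long run, and signals have full support, then

$$R_2>\frac{R_3}{2}>\frac{R_4}{3}>\cdots,$$

unless all of these numbers are zero. The result allows any finite signal structure and any switching rate, and it optimizes over all randomized memory systems, with no symmetry or monotonicity restriction. It implies that the payoff gain per added state is also decreasing. Thus, at a constant price per state, a decision maker who would not buy a second state would not buy any package.

No stronger comparison of two memory sizes is possible. Theorem 2 shows that every positive pair $(R_m,R_n)$ consistent with this law and with free disposal occurs in the two-parameter model of Monte and Said.

We then turn to general decision problems. In every persistent two-state environment, the $n$th memory state is worth at most $1/n$ of the payoff range (Theorem 3). The shape of returns is unrestricted, however: any finite list of nonnegative marginal values arises in some problem (Theorem 4). With three hidden states the bound fails, and the $n$th memory state can be worth a fixed fraction of the payoff range for any $n$ (Theorem 5).

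Our method avoids solving for an optimal memory. We describe a memory by its stationary beliefs, and show that any two adjacent beliefs can be brought together, freeing one state, by an explicit reweighting of all the others. We then prove that at least one such reweighting is cheap. The idea of adding up gaps between adjacent likelihood ratios comes from Hellman and Cover. They bound each gap by the strength of the signals, whereas we bound it from below by the cost of closing it.

[1] Chatterjee, Guryev, and Hu (2022) characterize when finite memory suffices in a changing world, and find constrained optima in two classes of environments. Halpern, Pass, and Seeman (2012) show that a simple automaton does well when memory is large and change is rare. For static worlds, see Wilson (2014), Leung (2020), and the survey by Berg, Ordentlich, and Shayevitz (2023). Radner and Stiglitz (1984) is the classic study of nonconcavity in the value of information.

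## 2. MODEL

The state of the world in period $t$ is $\omega_t\in\Omega:=\{H,L\}$. The decision maker chooses an action $a_t$ from a finite set, earns $u(a_t,\omega_t)$, and observes a signal $s_t$ from a finite set $\mathcal S$. Signals are her only information. An *environment* is a family of $2\times2$ matrices

$$K_s(\omega,\omega'):=\Pr(s_t=s,\ \omega_{t+1}=\omega'\mid\omega_t=\omega),$$

where these probabilities depend neither on actions nor on the earlier history. Let $\pi=(\pi_H,\pi_L)$ be the stationary distribution of $\sum_sK_s$.

DEFINITION. *An environment is* persistent *if every $K_s$ has strictly positive entries and a nonnegative determinant. It is* balanced *if $\pi_H=\pi_L=\frac12$.*

The determinant condition says that, given the signal, a higher belief today leads to a weakly higher belief tomorrow. Any Markov chain whose two switching probabilities are positive and sum to at most one, observed through a full-support signal, is a persistent environment. In the *Monte–Said environment*, the signal equals $\omega_t$ with probability $\gamma\in(\frac12,1)$, and the state then switches with probability $\alpha\in(0,\frac12)$. It is persistent and balanced.[2]

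An *$n$-state memory system* consists of an initial distribution on $\{1,\dots,n\}$, an action for each memory state, and probabilities $\varphi^s_{j,j'}$ of moving from $j$ to $j'$ after signal $s$.[3] Its payoff is $\lim_{T}\frac1T\sum_{t\le T}\mathbb E[u(a_t,\omega_t)]$. Let $V_n$ be the supremum of this payoff over $n$-state systems. States may be left unused, so $V_n$ is nondecreasing.

In the *matching problem*, the decision maker guesses $\omega_t$, earning one if she is right and zero otherwise. For this problem we write $\delta_n$ for $V_n$ and define

$$R_n:=\operatorname{logit}\delta_n,\qquad\text{where }\operatorname{logit}x:=\log\frac{x}{1-x}.$$

In a balanced environment, $R_1=0$. The payoff studied by Monte and Said is $1-\gamma+(2\gamma-1)\delta_n$.

[2] So is the variant in which the state switches before the signal is drawn, which they use in their steady-state calculations.

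[3] Random actions are of no benefit here, although random transitions can be; see Kalai and Solan (2003).

## 3. REMOVING A MEMORY STATE

Fix a persistent environment. An *array* is a finite list $\mu$ of row vectors $\mu_j=(x_j,y_j)\in\mathbb R^2_+$ that sum to $\pi$. We read $x_j$ and $y_j$ as the joint probabilities of memory state $j$ with $H$ and with $L$. Let $T\mu:=(\mu_jK_s)_{j,s}$ be the array obtained by recording one more signal, and define

$$C_\mu(\theta):=\sum_j(x_j-\theta y_j)^+,\qquad U(\mu):=\sum_j\max_a\{x_ju(a,H)+y_ju(a,L)\}.$$

DEFINITION. *An array $\mu$ is* sustainable *if $C_\mu(\theta)\le C_{T\mu}(\theta)$ for all $\theta\ge0$.*

Our first lemma is a direct application of Blackwell (1953), in the spirit of the belief-based approach of Kamenica and Gentzkow (2011).

LEMMA 1. *$V_n$ is the maximum of $U(\mu)$ over sustainable arrays with at most $n$ entries.*

PROOF. Blackwell's theorem for two states says that $C_\mu\le C_\nu$ if and only if $\mu$ is a garbling of $\nu$. Hence $\mu$ is sustainable if and only if some transition rule $\varphi$ satisfies

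$$\mu_{j'}=\sum_{j,s}\varphi^s_{j,j'}\,\mu_jK_s\quad\text{for all }j'.\tag{1}$$

Equation (1) says that $\mu$ is stationary for the joint chain of memory and world. The long-run average distribution of any memory system is stationary, so its payoff is at most $U(\mu)$ for some sustainable $\mu$.

Conversely, take $\mu$ and $\varphi$ satisfying (1), together with actions attaining $U(\mu)$. The array $\mu$ is a mixture of the stationary distributions of recurrent classes, so some class yields at least $U(\mu)$. Every $K_s$ is positive, so that class has the form $M\times\Omega$, as in Monte and Said (2013, Lemma 3). Starting in $M$ therefore yields its payoff. Finally, the maximum exists because the sustainable arrays with $n$ entries form a compact set. □

By (1), every nonzero entry of a sustainable array is strictly positive. Deleting zero entries or adding together proportional entries changes none of $C_\mu$, $C_{T\mu}$, and $U(\mu)$. We may thus take a sustainable array to be *ordered*, meaning that

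$$r_1<r_2<\cdots,\qquad\text{where } f_j:=x_j/\pi_H,\quad g_j:=y_j/\pi_L,\quad r_j:=f_j/g_j.$$

*Cut $k$* separates entries $j\le k$ from entries $j>k$. To *close* cut $k$, choose $b_H,b_L\ge1$ with $b_Hb_L=r_{k+1}/r_k$, and proceed as follows:

- Multiply $x_j$ by $b_H$ for all $j\le k$.
- Multiply $y_j$ by $b_L$ for all $j>k$.
- Divide all the $x_j$ by $Z_H:=1+(b_H-1)\sum_{j\le k}f_j$, and all the $y_j$ by $Z_L:=1+(b_L-1)\sum_{j>k}g_j$.

The result is an array whose likelihood ratios are still increasing, except that entries $k$ and $k+1$ are now proportional. These two entries can share one memory state.

LEMMA 2. *If $\mu'$ is obtained by closing a cut of an ordered sustainable array $\mu$, then $\mu'$ is sustainable. Moreover, $C_{\mu'}(\theta)<C_{T\mu'}(\theta)$ whenever $\min_jx'_j/y'_j\le\theta\le\max_jx'_j/y'_j$.*

PROOF. Let $\theta^*:=x'_k/y'_k=x'_{k+1}/y'_{k+1}$. It suffices to treat $\theta\ge\theta^*$. The case $0<\theta\le\theta^*$ follows by exchanging $H$ and $L$, because $\sum_j(\theta y_j-x_j)^+=C_\mu(\theta)-\pi_H+\theta\pi_L$ for every array. The case $\theta=0$ is trivial.

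Write $\ell(v):=v_H-\theta v_L$. Let $D$ be the diagonal matrix with entries $D_H:=1/Z_H$ and $D_L:=b_L/Z_L$. Then $D_H\le1\le D_L$, and $D_H<D_L$ because $b_Hb_L>1$. For $j>k$ we have $\mu_j'=\mu_jD$. For $j\le k$, the vector $\mu'_j$ has a weakly larger $H$-coordinate and a weakly smaller $L$-coordinate than $\mu_jD$.

Only entries $j>k$ contribute to $C_{\mu'}(\theta)$. Sustainability of $\mu$, applied at $\theta D_L/D_H$, therefore gives

$$C_{\mu'}(\theta)\le\sum_j\ell(\mu_jD)^+\le\sum_{j,s}\ell(\mu_jK_sD)^+.$$

We claim that, for each signal $s$,

$$\sum_j\ell(\mu_jK_sD)^+\le\sum_j\ell(\mu'_jK_s)^+,\tag{2}$$

with strict inequality if $\ell(\mu_jK_sD)\ge0$ for some $j$. Put $c_\omega:=K_s(\omega,H)-\theta K_s(\omega,L)$, so that $\ell(vK_s)=v_Hc_H+v_Lc_L$.

Suppose first that $c_L\ge0$. The determinant condition gives $c_H\ge0$. The right side of (2) then equals $\ell(\pi K_s)=\sum_j\ell(\mu_jK_s)$, a sum of nonnegative terms. Since $\ell(\mu_jK_sD)<\ell(\mu_jK_s)$ for each $j$, the claim follows.

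Suppose next that $c_L<0$, and take any $j$ with $\ell(\mu_jK_sD)\ge0$. Direct calculation gives

$$\mu_jDK_s-\mu_jK_sD=(D_L-D_H)\big(y_jK_s(L,H),\,-x_jK_s(H,L)\big).$$

Thus $\ell(\mu_jDK_s)>\ell(\mu_jK_sD)\ge0$, which forces $c_H>0$. As $c_H>0>c_L$, we also have $\ell(\mu'_jK_s)\ge\ell(\mu_jDK_s)$. The claim again follows.

Summing (2) over $s$ proves sustainability. If $\theta\le\max_jx'_j/y'_j$, the top entry $v$ of $\mu$ satisfies $\ell(vD)\ge0$. By (1), $v$ is a nonnegative combination of the vectors $\mu_jK_s$. Hence some $\ell(\mu_jK_sD)$ is nonnegative, and the inequality is strict. □

Notice that the new array does not depend on the signal structure or the switching rate. The cost of removing a state can therefore be bounded using the stationary beliefs alone.

## 4. AVERAGE RETURNS

Fix an ordered array and a *decision cut* $k^*$, above which the decision maker guesses $H$. Let $p:=\sum_{j>k^*}f_j$ and $q:=\sum_{j>k^*}g_j$, so that $0<q<p<1$. In a balanced environment she is right with probability $\frac12(1+p-q)$, and her log-odds of being right is

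$$R(p,q):=2\operatorname{artanh}(p-q).$$

Closing a cut moves $p$ and $q$ toward each other. A *retreat* $(\xi,\eta)\in\mathbb R^2_+$ lowers $\operatorname{logit}p$ by $\xi$ and raises $\operatorname{logit}q$ by $\eta$. Its *size* is $\xi+\eta$. We say that a cut can be closed *within* $(\xi,\eta)$ if, for some choice of $b_H$ and $b_L$, closing it lowers $\operatorname{logit}p$ by at most $\xi$ and raises $\operatorname{logit}q$ by at most $\eta$.

Closing the decision cut produces the retreat $(\log b_H,\log b_L)$. So if that cut cannot be closed within $(\xi,\eta)$, then

$$\xi+\eta<\log\frac{r_{k^*+1}}{r_{k^*}}.\tag{3}$$

The next lemma gives corresponding bounds for the other cuts.

LEMMA 3. *Suppose there are $m$ cuts above $k^*$ and $m'$ cuts below it.*

*(a) If $\eta\ge\xi$ and no cut above $k^*$ can be closed within $(\xi,\eta)$, then $m(\xi+\eta)\le\log\dfrac{p}{q\,r_{k^*+1}}$.*

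*(b) If $\xi\ge\eta$ and no cut below $k^*$ can be closed within $(\xi,\eta)$, then $m'(\xi+\eta)\le\log\dfrac{(1-q)\,r_{k^*}}{1-p}$.*

PROOF. Part (b) is part (a) with $H$ and $L$ exchanged. For (a), relabel the entries above $k^*$ as $0,\dots,m$. Let $F_k:=\sum_{j\ge k}f_j$ and $G_k:=\sum_{j\ge k}g_j$, so that $F_0=p$ and $G_0=q$. Put $\sigma:=p(1-e^{-\xi})$ and $\rho:=q(e^\eta-1)$.

Up to normalization, closing the cut below entry $k\geq1$ divides $f_j$ by $b_H$ and multiplies $g_j$ by $b_L$ for all $j\ge k$. This is within $(\xi,\eta)$ exactly when $(1-1/b_H)F_k\le\sigma$ and $(b_L-1)G_k\le\rho$. The hypothesis therefore says that, for $k=1,\dots,m$, we have $F_k>\sigma$ and

$$\log\frac{r_k}{r_{k-1}}>\xi_k+\eta_k,\qquad\text{where }\xi_k:=\log\frac{F_k}{F_k-\sigma},\quad\eta_k:=\log\frac{G_k+\rho}{G_k}.\tag{4}$$

Note that $(\xi_0,\eta_0)=(\xi,\eta)$. We show by induction on $m$ that any list of positive pairs satisfying (4) and $\eta_0\ge\xi_0$ obeys

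$$\log\frac{F_0}{G_0r_0}\ge m(\xi_0+\eta_0).$$

This is trivial if $m=0$ or $\xi_0+\eta_0=0$, so assume neither holds. Multiplying all the $f_j$ and $\sigma$ by a common factor changes nothing, so we may take $r_0=1$. Write $c:=f_0=g_0$, $F:=F_1$, and $G:=G_1$. Since $r_1\le F/G$, condition (4) gives

$$G+\rho<F-\sigma.\tag{5}$$

The inequality $\eta_0\ge\xi_0$ is equivalent to $\rho(F-\sigma)-\sigma G\ge c(\sigma-\rho)$. It follows that $\rho(F-\sigma)\ge\sigma G$: this is immediate if $\sigma\ge\rho$, and follows from (5) otherwise. Hence $\eta_1\ge\xi_1$, and the induction hypothesis applies to entries $1,\dots,m$. Adding (4) for $k=1$ to its conclusion, we obtain

$$\log(F/G)\ge m(\xi_1+\eta_1).\tag{6}$$

Now let $I:=[\log(G+c),\log(F+c)]$. Let $E\subset I$ be the union of the initial segment of length $\eta_0$ and the final segment of length $\xi_0$. These segments are disjoint by (5). The function $\psi(w):=1/(1-ce^{-w})$ is positive, decreasing, and convex on $I$. It is the derivative of $\log(e^w-c)$, so

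$$\int_I\psi=\log(F/G),\qquad\int_E\psi=\xi_1+\eta_1.$$

Because $\eta_0\ge\xi_0$, the segment $I\setminus E$ is centered weakly to the right of the midpoint of $I$. By monotonicity, the average of $\psi$ over this segment is at most its average over the centered segment of the same length. By convexity, that is at most its average over $I$. So the average over $E$ is at least the average over $I$. With (6), this yields

$$\frac{\xi_1+\eta_1}{\xi_0+\eta_0}\ge\frac{\log(F/G)}{|I|}\ge\frac{m(\xi_1+\eta_1)}{|I|}.$$

Since $|I|=\log(F_0/G_0)$, the induction is complete. □

An optimal memory need not treat $H$ and $L$ symmetrically. We therefore use different retreats on the two sides of the decision cut.

LEMMA 4. *Let $0<q<p<1$ with $p+q\ge1$, and let $n\ge2$. Put $R:=R(p,q)$ and $\Lambda:=\operatorname{logit}p-\operatorname{logit}q$. There is a first retreat, with $\xi\ge\eta$ and size $S_1$, and a second retreat, with $\xi=\eta$ and size $S_2$, such that each leaves log-odds of at least $(1-\frac1n)R$, and*

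$$S_1\ge S_2\ge\frac{2R}{n},\qquad S_1+S_2=\frac{2\Lambda}{n}.$$

*In particular, $\Lambda\ge2R$.*

PROOF. See the appendix. □

We can now prove the main result.

THEOREM 1. *Consider the matching problem in any balanced, persistent environment. For every $n\ge2$,*

$$\frac{R_{n+1}}{n}\le\frac{R_n}{n-1},$$

*and the inequality is strict unless $R_{n+1}=0$.*

PROOF. Suppose $R:=R_{n+1}>0$, and take an optimal ordered array. If it has at most $n$ entries, then $R_n=R$ and we are done. So assume that it has $n+1$ entries and $n$ cuts.

Choose $k^*$ with $r_{k^*}\le1\le r_{k^*+1}$, so that $R=R(p,q)$. Exchanging $H$ and $L$ if necessary, assume $p+q\ge1$. Then $q\ge\frac12(1-(p-q))$, which implies $\log(p/q)\le R$.

Take the two retreats of Lemma 4. Suppose that no cut above $k^*$ can be closed within the second, and that no other cut can be closed within the first. If there are $m$ cuts above $k^*$, Lemma 3(a) gives $mS_2\le\log(p/q)\le R$, and so $m\le n/2$. Adding (3) and both parts of Lemma 3, we obtain

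$$mS_2+(n-m)S_1<\log\frac{p(1-q)}{q(1-p)}=\Lambda.$$

But $m\le n/2$ and $S_1\ge S_2$ make the left side at least $\frac n2(S_1+S_2)=\Lambda$, a contradiction.

Some cut can therefore be closed within one of the retreats. Close it and combine the two proportional entries. By Lemmas 2 and 4, we obtain an ordered sustainable array $\mu'$ with $n$ entries and $\operatorname{logit}U(\mu')\ge(1-\frac1n)R$. Lemma 1 gives the weak inequality.

For strictness, move a small amount $\epsilon$ of $H$-mass from the bottom entry of $\mu'$ to the top entry. These entries have odds below and above one, respectively, so $U$ rises by $\epsilon$. By Lemma 2 and continuity, $C_{\mu'}<C_{T\mu'}$ on a compact interval $J$ whose interior contains all the odds $x'_j/y'_j$. For small $\epsilon$, the perturbed array $\mu''$ has its odds in $J$ and satisfies the same inequality there. Outside $J$, we have $C_{\mu''}(\theta)=(\pi_H-\theta\pi_L)^+\le C_{T\mu''}(\theta)$. Thus $\mu''$ is sustainable, and $R_n>(1-\frac1n)R$. □

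The law carries over from log-odds to payoffs.

COROLLARY. *In the setting of Theorem 1, if $\delta_2>\frac12$, then $(\delta_n-\delta_1)/(n-1)$ is strictly decreasing in $n\geq2$. If $\delta_2=\frac12$, then $\delta_n=\frac12$ for all $n$.*

PROOF. We have $\delta_n-\delta_1=\frac12\tanh(R_n/2)$. This function of $R_n\geq0$ is strictly increasing, concave, and zero at zero, so both claims follow from Theorem 1. □

Theorem 1 also limits the increasing returns found by Monte and Said: the $(n+1)$st state always adds less to the log-odds than the earlier added states did on average. Our next result shows that nothing more can be said about two memory sizes.

THEOREM 2. *Fix $2\le m<n$. The set of pairs $(R_m,R_n)$ generated by Monte–Said environments is exactly*

$$\mathcal W:=\left\{(x,y)\ \middle|\ 0<x\le y<\frac{n-1}{m-1}\,x\right\}.$$

*Every balanced, persistent environment generates either $(0,0)$ or a pair in $\mathcal W$.*

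PROOF. See the appendix. □

The lower edge of $\mathcal W$ is attained in the unstable environments where two states are as good as unbounded memory. The upper edge is the static world of Hellman and Cover. It is approached as change becomes rare, but is never reached.

## 5. MARGINAL RETURNS

We now allow any finite decision problem, and drop the assumption of balance. Lemma 2 still bounds what a single state can contribute.

THEOREM 3. *In any persistent environment with payoffs in $[0,1]$, we have $V_n-V_{n-1}\le1/n$ for all $n\ge2$. For each $n\ge3$, some Monte–Said environment has $\delta_n-\delta_{n-1}\ge1/(7n)$.*

PROOF. Take an optimal ordered array, which we may assume has exactly $n$ entries. Let $N$ entries have $r_j\ge1$, so that $1\le N\le n-1$. Since $\pi_L+\pi_H=1$, either $\pi_L/N\le1/n$ or $\pi_H/(n-N)\le1/n$. We treat the first case; the second follows by exchanging $H$ and $L$.

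If $N=1$, always taking the best action for $H$ loses at most $\pi_L\le1/n$. If $N\ge2$, the top $N$ entries have $1/r_j\in(0,1]$. Hence $1/r_k-1/r_{k+1}\le1/(N-1)$ for some $k$. Close cut $k$ with $b_H=1$. Since $\sum_{j>k}g_j\le1/r_{k+1}$,

$$Z_L\le1+\frac1{r_k}-\frac1{r_{k+1}}\le\frac{N}{N-1}.$$

No $x_j$ changes, and each $y_j$ falls by at most a fraction $1/N$. With the original actions, the payoff falls by at most $\pi_L/N\le1/n$. Lemmas 1 and 2 give the bound.

For the second claim, use Theorem 2 to choose $R_{n-1}=1$ and $R_n=1+1/n$. The inverse of the logit has slope greater than $1/7$ on $[1,\frac43]$. □

Although the size of marginal returns is bounded, their shape is not restricted. In particular, the Corollary does not extend to all payoff functions.

THEOREM 4. *For any $\Delta_2,\dots,\Delta_N\ge0$, there is a balanced, persistent environment with two signals, and a finite decision problem, such that $V_n-V_{n-1}=\Delta_n$ for $2\le n\le N$ and $V_n=V_N$ for $n>N$.*

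PROOF. See the appendix. □

Payoffs in Theorem 4 are not normalized, so it is consistent with Theorem 3. Finally, the restriction to two states of the world matters. Memory systems and $V_n$ are defined in the same way when $\Omega$ is larger.

THEOREM 5. *For every $n\ge2$, there is an environment with three hidden states and two signals, and a two-action problem with payoffs in $\{0,1\}$, such that $V_n-V_{n-1}>1/10$.*

PROOF. See the appendix. □

In this example, a change of regime is announced by a short burst of alarms. With $n$ states the decision maker can tell such a burst from noise, and with $n-1$ she cannot.

## 6. CONCLUSION

When a decision maker tries to match a persistent binary state whose two values are equally likely, memory has diminishing average returns. This law and free disposal are the only restrictions on the performance of two memory sizes. For general payoffs in persistent two-state environments, marginal returns can have any finite shape, but their largest possible size is of order $1/n$.

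Several questions remain. We have characterized pairs $(R_m,R_n)$, and there may be further restrictions linking three or more memory sizes. Our argument uses random transitions, so it does not apply to deterministic memory. We also do not know whether an exact counterpart of Theorem 1 holds when the two kinds of error have unequal costs.

## APPENDIX

PROOF OF LEMMA 4. Let $d:=p-q$ and $h:=p+q-1\ge0$, and define

$$\kappa:=\frac{1-d^2}{1-d^2-h^2}\ge1,\qquad S_2:=\frac{2\kappa R}{n},\qquad S_1:=\frac{2(\Lambda-\kappa R)}{n}.$$

Then $S_2\ge2R/n$ and $S_1+S_2=2\Lambda/n$. Lowering $\operatorname{logit}p$ and raising $\operatorname{logit}q$ reduce the log-odds at the respective rates

$$\frac{1-(h+d)^2}{2(1-d^2)}\qquad\text{and}\qquad\frac{1-(h-d)^2}{2(1-d^2)}.\tag{7}$$

*The second retreat.* Write the two logits as $w\pm z$. A retreat with $\xi=\eta$ lowers $z$ and leaves $c:=\cosh w$ fixed. We have $p-q=\sinh z/(c+\cosh z)$, so the log-odds is $\log\frac{c+e^z}{c+e^{-z}}$. Its derivative,

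$$1-\frac{c^2-1}{1+c^2+2c\cosh z},$$

is nondecreasing in $z\ge0$. The log-odds is therefore convex in the size $S\in[0,\Lambda]$ of the retreat. By (7), its initial slope is $-1/(2\kappa)$, so it is at least $R-S/(2\kappa)$.

At $S=\Lambda$ the log-odds is zero. This gives $\Lambda\ge2\kappa R$, and hence $S_1\ge S_2$. At $S=S_2$ it is at least $(1-\frac1n)R$, as required.

*The first retreat.* Consider the path that lowers $\operatorname{logit}p$ alone while $p+q>1$, then moves both logits equally, and stops when $p=q$. Every retreat on this path has $\xi\ge\eta$. Let $\Phi(S)$ be the log-odds at size $S\in[0,\Lambda]$.

During the first phase, $-\Phi'$ is the first rate in (7), evaluated at the current $h\geq0$ and $d\geq0$. The logarithmic derivative of this rate with respect to $p$ is

$$-\frac{4(h+d)}{1-(h+d)^2}+\frac{2d}{1-d^2}\le0.$$

So the rate rises as $p$ falls. It equals $\frac12$ when $h=0$, and stays at $\frac12$ during the second phase. Thus $\Phi$ is decreasing and concave. It now suffices to prove that $\Phi(\Lambda-\kappa R)\ge R/2$, since concavity then gives

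$$\Phi(S_1)\ge\left(1-\frac2n\right)R+\frac2n\cdot\frac R2=\left(1-\frac1n\right)R.$$

Let $(p',q')$ be the point of the path with log-odds $R/2$, and let $\Lambda':=\operatorname{logit}p'-\operatorname{logit}q'$. We must show that $\Lambda'\le\kappa R$. If $p'+q'=1$, then $\Lambda'=R$ and we are done.

Otherwise $q'=q$. Put $v:=p'-q=\tanh(R/4)$ and $y:=p'+q-1>0$. The initial values of $d$ and $h$ satisfy $d=2v/(1+v^2)$ and $h=y+d-v$. Therefore, for $0\le x\le v$,

$$1-\frac1\kappa=\frac{h^2}{1-d^2}=\left(y\,\frac{1+v^2}{1-v^2}+v\right)^2\ge\frac{y^2+2vy}{1-v^2}\ge\frac{y^2+2xy}{1-x^2}.$$

This rearranges to $1-(y+x)^2\ge(1-x^2)/\kappa$. Consequently,

$$\Lambda'=\int_{-v}^{v}\frac{2\,dx}{1-(y+x)^2}\le\int_0^v\frac{4\,dx}{1-(y+x)^2}\le\kappa\int_0^v\frac{4\,dx}{1-x^2}=\kappa R.\qquad\square$$

PROOF OF THEOREM 2. Theorem 1 and monotonicity place every pair in $\mathcal W\cup\{(0,0)\}$. In a Monte–Said environment, following the last signal gives $R_2>0$. It remains to attain each point of $\mathcal W$. Let $c:=\operatorname{logit}\gamma$. We use three facts.

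*First, each $R_k$ is continuous in $(\alpha,\gamma)$.* By the Markov chain tree formula, the stationary probabilities of an irreducible chain on $N$ states are ratios of sums of products of $N-1$ transition probabilities (compare O'Cinneide, 1993). Suppose that each entry of each $K_s$ changes by a factor in $[e^{-\epsilon},e^\epsilon]$. For every $k$-state transition rule, the recurrent classes are unchanged, and their stationary probabilities change by factors in $[e^{-4k\epsilon},e^{4k\epsilon}]$. The same bound therefore holds for $\delta_k$.

*Second, $R_m\le(m-1)c$.* By Theorem 1, it suffices to treat $m=2$. Take an optimal ordered array, so that $x_2>y_2$, and a transition rule satisfying (1). Let $\uparrow_\omega$ and $\downarrow_\omega$ be the probabilities of moving from 1 to 2 and from 2 to 1 in state $\omega$. Switches of the world convert $H$-mass into $L$-mass, on net, in memory state 2. Stationarity thus requires

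$$x_1\uparrow_H\ >\ x_2\downarrow_H\qquad\text{and}\qquad y_2\downarrow_L\ >\ y_1\uparrow_L.$$

We also have $\uparrow_H\le e^c\uparrow_L$ and $\downarrow_L\le e^c\downarrow_H$. Multiplying gives $\Lambda=\log\frac{x_2y_1}{x_1y_2}<2c$. Lemma 4, with $H$ and $L$ exchanged if necessary, then gives $R_2\le\Lambda/2<c$.

*Third, $R_n\ge(n-1)c-o(1)$ as $\alpha\to0$, uniformly for $\gamma$ in compact subsets of $(\frac12,1)$.* Use the Hellman–Cover memory. It moves one step up after signal $H$ and one step down after signal $L$, except that a move out of an end state is made only with probability $\epsilon$. It guesses $H$ at the top and $L$ at the bottom.

In a static world, its stationary weights are proportional to $e^{cj}$ under $H$ and to $e^{-cj}$ under $L$, with the two end weights divided by $\epsilon$. Its log-odds thus tends uniformly to $(n-1)c$ as $\epsilon\to0$. Now fix $\epsilon$, and let $\alpha\to0$ along any convergent sequence of $\gamma$'s. Any limit of its stationary distributions has marginals $\frac12$ and is stationary in the static world, so it has the weights just described. Compactness gives the claim.

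Fix $(x,y)\in\mathcal W$ and write $\alpha=\tau\gamma(1-\gamma)$. We construct a rectangle $[\gamma_0,\gamma_1]\times[\tau_0,1]$ of values of $(\gamma,\tau)$.

- By the second fact, we can choose $\gamma_0$ near $\frac12$ so that $R_m<x$ there for all $\tau$.
- Following the last signal gives $\delta_m\ge\gamma(1-\alpha)\ge\gamma^2$. So we can choose $\gamma_1$ near one so that $R_m>x$ there for all $\tau$.
- Monte and Said (2013, Theorem 1) show that two states attain the Bayesian payoff when $\alpha\ge\gamma(1-\gamma)$. Hence $R_n/R_m=1\le y/x$ when $\tau=1$.
- By the second and third facts, we can choose $\tau_0$ so small that $R_n/R_m>y/x$ there for all $\gamma\in[\gamma_0,\gamma_1]$.

The Poincaré–Miranda theorem (see Kulpa, 1997) says that two continuous functions on a rectangle have a common zero if the first has opposite weak signs on the left and right sides, and the second on the top and bottom. Applying it to $R_m-x$ and $R_n/R_m-y/x$ completes the proof. □

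PROOF OF THEOREM 4. There are two signals, *news* and *quiet*. News has probability $\frac32\epsilon$ in state $H$ and $\frac12\epsilon$ in state $L$. After the signal, the state switches with probability $9/20$. Measure beliefs by $\beta:=\Pr(H)-\Pr(L)$. Every updated belief lies in $[-\frac1{10},\frac1{10}]$, and news updates $\beta$ to

$$F(\beta):=\frac1{10}\cdot\frac{2\beta+1}{2+\beta}.$$

As $\epsilon\to0$, the update after quiet converges uniformly to $\beta/10$. For small $\epsilon$, it therefore maps $[-\frac1{10},\frac1{10}]$ into $I_0:=[-\frac1{50},\frac1{50}]$.

The map $F$ is strictly increasing, and $F(-\frac1{50})>\frac1{50}$. So the intervals $I_j:=F^j(I_0)$ are disjoint and increasing. For $j=1,\dots,N-1$, choose $\theta_j$ strictly between $I_{j-1}$ and $I_j$, with $\theta_j>F(\theta_{j-1})$ for $j\ge2$. This is possible because $F$ maps each gap onto the next. Take $\epsilon$ small enough that also $\theta_j>F(\theta_{j-1})+\frac32\epsilon$ for all $j\ge2$.

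An action is a set of bets from $\{1,\dots,N-1\}$. Bet $j$ pays $w_j(1-\theta_j)$ in state $H$ and $-w_j(1+\theta_j)$ in state $L$, where $w_j\geq0$. Its expected payoff is $w_j(\beta-\theta_j)$. Once a quiet signal has arrived after the first period, a Bayesian's belief exceeds $\theta_j$ exactly when the last $j$ signals were news. Her long-run payoff from bet $j$ is thus $w_jB_j$ for some $B_j>0$. By counting consecutive news signals up to $n-1$, an $n$-state memory earns this maximal amount from every bet $j\le n-1$.

We claim that no $n$-state memory can profit from a bet $j\ge n$. Suppose that a sustainable array has an entry with belief above $\theta_j$. Fix $i$ with $2\le i\le j$, and suppose that no entry has its belief in $(\theta_{i-1},\theta_i]$. Let $M$ be the set of entries with beliefs above $\theta_i$.

Consider the mass entering $M$ in (1). At most a fraction $\frac32\epsilon$ of it comes from $M$ by way of news. The rest has belief at most $F(\theta_{i-1})$. The average belief in $M$ is then at most $F(\theta_{i-1})+\frac32\epsilon<\theta_i$, a contradiction.

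So each of these $j-1$ intervals contains the belief of some entry. There is also an entry above $\theta_j$ and, since beliefs average to zero, an entry at or below zero. The array therefore has at least $j+1$ entries, which proves the claim.

It follows that $V_n=\sum_{j\le\min\{n,N\}-1}w_jB_j$. Setting $w_j:=\Delta_{j+1}/B_j$ completes the proof. □

PROOF OF THEOREM 5. Let $k:=n-1$. The states are $L$, $B$ (a burst), and $H$. The signal is an alarm with probability one in $B$, and with probability $\eta$ in $L$ and in $H$. After the signal, $L$ moves to $B$ with probability $\epsilon$, $B$ moves to $H$ with probability $\tau$, and $H$ moves to $L$ with probability $\epsilon$. Otherwise the state is unchanged. The decision maker earns one for correctly reporting whether the state is $L$.

Fix $\tau\in(0,1)$ with $(1-\tau)^{k-1}\ge0.9$. Set $\epsilon:=\eta^{k-1/2}$ and let $\eta\to0$. Then $\pi_L=\pi_H\to\frac12$.

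*With $k+1$ states.* Count consecutive alarms. At the $k$th, enter a flagged state, which reports "not $L$" and returns the count to zero with probability $\epsilon$ each period. All other states report $L$. Let $x^*$ and $y^*$ be the stationary probabilities of being flagged jointly with $H$ and with $L$. Each of these two pairs is exited with probability $2\epsilon-\epsilon^2$.

A burst lasts at least $k$ periods with probability at least $0.9$. The flow into the first pair is therefore at least $(0.45-o(1))\epsilon$, and $x^*\ge0.225-o(1)$. The flow into the second is at most $\epsilon x^*+\eta^k+O(\epsilon^2)$. These terms account for switches from $H$, runs of $k$ false alarms, and returns to $L$ within $k$ periods of a burst. Hence $y^*\le x^*/2+o(1)$, and

$$V_{k+1}\ge\pi_L-y^*+x^*\ge0.6125-o(1).$$

*With $k$ states.* We show that $V_k\le\frac12+o(1)$. All the estimates below are uniform over memory systems. Let $X$ be the memory's transition matrix after an alarm, and let $Q\ge\eta X$ be its transition matrix in states $L$ and $H$. Let the row vectors $x$, $y$, and $z$ be stationary masses of the memory states jointly with $H$, $L$, and $B$. Then

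$$y=(1-\epsilon)yQ+\epsilon xQ,\qquad z=\epsilon yQ+(1-\tau)zX,\qquad x=(1-\epsilon)xQ+\tau zX.$$

With $v:=yQ$ and $Y:=\sum_{g\ge1}\tau(1-\tau)^{g-1}X^g$, these equations give

$$x-y=(1-2\epsilon)(x-y)Q+\epsilon v(Y-I).$$

Let $\chi$ be the indicator vector of the memory states that report "not $L$," and let $\phi:=\epsilon\sum_{t\ge0}(1-2\epsilon)^tQ^t\chi$. The payoff is

$$\tfrac12+(x-y)\chi+o(1)=\tfrac12+v(Y-I)\phi+o(1).$$

We have $0\le\phi\le\frac12$, $\|Q\phi-\phi\|_\infty\le\epsilon$, and $\|vQ-v\|_1\le\epsilon$. Hence, for each $m$,

$$\sum_{i,j}v_i(Q^m)_{ij}(\phi_j-\phi_i)^2=\sum_j(vQ^m-v)_j\phi_j^2-2\sum_iv_i\phi_i(Q^m\phi-\phi)_i\le2m\epsilon.$$

Erasing the loops from a path between distinct memory states leaves a path of length at most $k-1$ and weakly greater probability. So for $i\ne j$,

$$(X^g)_{ij}\le k^g\sum_{m=1}^{k-1}(X^m)_{ij}\le k^g\eta^{-(k-1)}\sum_{m=1}^{k-1}(Q^m)_{ij}.$$

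For fixed $g$, it follows that $\sum_{i,j}v_i(X^g)_{ij}(\phi_j-\phi_i)^2=O(\sqrt\eta)$. The Cauchy–Schwarz inequality then gives $v(X^g-I)\phi\to0$. These terms are bounded and $\tau$ is fixed, so $v(Y-I)\phi\to0$. Thus $V_{k+1}-V_k>1/10$ for small $\eta$. □
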